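# BOUNDARY CONTROL WITH NONLINEAR STATE EQUATION: A FIXED POINT PROOF OF THE OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu's optimality system for parabolic boundary control, with a monotone locally Lipschitz boundary law subject to his growth condition, is obtained from linear theory and one application of Kakutani's theorem. The same fixed point, followed by a passage to the limit, gives his system for the Signorini problem. His clause $p_t\in L^2(0,T;(H^1(\Omega))')$ is proved for the distribution $p_t$ on the cylinder, and is shown to be false in general for the vector-valued derivative.

## 1. INTRODUCTION

This note deals with necessary conditions for the optimal control of the system

$$
(1.1)\qquad
\begin{aligned}
&y_t+Ay=0 &&\text{in } Q=\Omega\times\,]0,T[,\\
&\partial y/\partial\nu+\beta(y)\ni u+f &&\text{on } \Sigma=\Gamma\times\,]0,T[,\\
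&y(0)=y_0 &&\text{in } \Omega .
\end{aligned}
$$

The set $\Omega\subset R^N$ is open and bounded with smooth boundary $\Gamma$, the operator $A$ is symmetric and elliptic, and $\beta$ is a maximal monotone graph. The data $f\in L^2(\Sigma)$ and $y_0\in L^2(\Omega)$ are given, and the control $u$ ranges over $L^2(\Sigma)$.

Barbu [1] derived such conditions for locally Lipschitz $\beta$ under a growth condition (Theorem 1 below) and for the Signorini graph (Theorem 2). He smooths $\beta$ and the cost, solves penalized control problems, and proves that their solutions converge. In Theorem 1 he then identifies the limiting multiplier through the theorems of Dunford–Pettis, Egorov and Mazur. Regularization has remained the standard method (see e.g. [3]), and we know of no earlier proof of Theorem 1 that avoids it.

The proof given here is direct. We guess a coefficient $b$ for the adjoint boundary condition, compute the adjoint state, and take one proximal step $h$ away from the optimal control. We then replace $b$ by the slope of the resulting chord of $\beta$. At a fixed point the linearization is exact and the step lowers the cost by at least $\|h\|^2$. Hence $h=0$, and this equation is the optimality system. For Theorem 1 no approximating control problem is needed, nor any existence, stability or differentiability theory for (1.1). No result of [1] is used anywhere.

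The idea has precedents. Exact increment formulas and fixed point problems for improving a control occur, for systems with finite-dimensional state, in Buldaev and Khishektueva [2] and Morzhin [10]. Our step is a set-valued form of the discrete gradient step, whose solvability for $C^1$ functions on $R^n$ is deduced from Brouwer's theorem in [4]. Fixed points and set-valued difference quotients also underlie the multiplier rules of Halkin [6] and Sussmann [12]. One regularity clause of [1] needs a correction, which is stated in Section 3 and justified in Section 7.

We write $\|\cdot\|_S$ for the norm of $L^2(S)$, $V=H^1(\Omega)$, and $(\cdot,\cdot)$ for the product of $L^2(\Omega)$ and the pairing of $V'$ with $V$. Weak convergence is denoted by $\rightharpoonup$. We set

$$
W=\{v\in L^2(0,T;V):v_t\in L^2(0,T;V')\},\qquad
X=\{v\in L^2(0,T;V):v_t\in L^2(0,T;H^{-1}(\Omega))\}.
$$

Finally, $W_0$ consists of the $v\in W$ with $v(0)=0$ whose trace on $\Sigma$ is bounded.

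## 2. DESCRIPTION OF THE STATE AND ADJOINT SYSTEMS

Let $Ay=-\sum(a_{ij}y_{x_i})_{x_j}+a_0y$, where $a_0\in L^\infty(\Omega)$ and the $a_{ij}\in C^1(\bar\Omega)$ form a symmetric, uniformly positive definite matrix. Let $a(\cdot,\cdot)$ be the associated form on $V$ and $\partial/\partial\nu$ the conormal derivative. Put

$$E(v,\psi)=\int_0^T\big[(v_t,\psi)+a(v,\psi)\big]dt .$$

As in [1], a solution of (1.1) is a function $y\in W$ with $y(0)=y_0$ such that, for some $w\in L^2(\Sigma)$ with $w\in\beta(y)$ a.e.,

$$E(y,\psi)=\int_\Sigma(u+f-w)\psi\qquad\text{for all }\psi\in L^2(0,T;V).$$

We use two groups of classical linear facts (see [8], [9], [13]).

**(a)** The inclusions $W\subset X\subset C([0,T];L^2(\Omega))$ are continuous. (For $X$ this reduces to the case $\Omega=R^N$ by the reflection $v(x',-s)=4v(x',2s)-3v(x',s)$ in boundary charts, which is bounded in both $H^1$ and $H^{-1}$.) The inclusion $X\subset L^2(Q)$ is compact by the Aubin–Lions lemma. Since $\|v\|_\Gamma^2\le C\|v\|_\Omega\|v\|_V$, the trace map $X\to L^2(\Sigma)$ is compact too.

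**(b)** If $0\le b\in L^\infty(\Sigma)$, the problem $v_t+Av=k$, $\partial v/\partial\nu+bv=h$, $v(0)=v_0$ with $L^2$ data has a unique solution in $W$. It is nonnegative when the data are, and

$$(2.1)\qquad \|v\|_X^2+\int_\Sigma bv^2\le C\big(\|k\|_Q^2+\|h\|_\Sigma^2+\|v_0\|_\Omega^2\big)$$

with $C$ independent of $b$. For $b=0$ the norm of $X$ may be replaced by that of $W$.

Now fix $F\in L^2(Q)$. Given $0\le b\in L^2(\Sigma)$, $h\in L^\infty(\Sigma)$ and $\xi\in L^2(\Omega)$, we look for $z\in W_0$, and for $p\in X$ with $p(T)=-\xi$, such that

$$(2.2)\qquad E(z,\psi)+\int_\Sigma bz\psi=\int_\Sigma h\psi\qquad\text{for all }\psi\in L^2(0,T;V),$$

$$(2.3)\qquad E(\psi,p)+\int_\Sigma bp\psi=-\int_QF\psi-(\xi,\psi(T))\qquad\text{for all }\psi\in W_0 .$$

These are the weak forms of $z_t+Az=0$, $\partial z/\partial\nu+bz=h$ and of $p_t-Ap=F$, $\partial p/\partial\nu+bp=0$.

**PROPOSITION 1.** *There are unique solutions $z=z(b,h)$ and $p=p(b,\xi)$. With $C$ independent of $b,h,\xi$,*

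$$(2.4)\qquad \|z\|_X\le C\|h\|_\Sigma,\qquad \|z\|_{L^\infty(\Sigma)}\le C\|h\|_{L^\infty(\Sigma)},\qquad \|p\|_X\le C(1+\|\xi\|_\Omega),$$

$$(2.5)\qquad \int_QFz+(\xi,z(T))=-\int_\Sigma ph .$$

*If $b_n\rightharpoonup b$ and $\xi_n\rightharpoonup\xi$ in $L^2$, then $p_n\to p$ in $L^2(\Sigma)$. If also $h_n\to h$ in $L^2(\Sigma)$ and the $h_n$ are uniformly bounded, then $z_n\to z$ in $L^2(\Sigma)$ and $z_n(T)\to z(T)$ in $L^2(\Omega)$.*

*Proof.* Taking $\psi=p$ in (2.2) and $\psi=z$ in (2.3) gives (2.5). Uniqueness of $z$ follows by testing the difference of two solutions with itself.

For bounded $b$, existence and the first and third estimates come from (b). For the second, choose $\theta\in C^2(\bar\Omega)$ with $\theta\ge1$ and $\partial\theta/\partial\nu\ge1$, and let $\kappa=\|A\theta\|_\infty$. The functions $\|h\|_\infty e^{\kappa t}\theta\pm z$ have nonnegative data, so they are nonnegative.

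Next suppose that the data converge as in the statement and that $z_n,p_n$ are solutions obeying (2.4). The fluxes $h_n-b_nz_n$ are bounded in $L^2(\Sigma)$, so $z_n$ is bounded in $W$. By (a), along a subsequence, $z_n\rightharpoonup z$ in $W$ and $p_n\rightharpoonup p$ in $X$, with strong convergence in $L^2(Q)$ and $L^2(\Sigma)$. Hence $b_np_n\rightharpoonup bp$ in $L^1(\Sigma)$ and $b_nz_n\rightharpoonup bz$ in $L^2(\Sigma)$, and the limits are solutions. The energy identity for $z_n-z$ gives

$$\|z_n(T)-z(T)\|_\Omega^2\le C\|z_n-z\|_Q^2+C\|z_n-z\|_\Sigma\to0 .$$

With $b_n=\min(b,n)$ and $h,\xi$ fixed, this proves existence and (2.4) for every $b$. Since $h$ is arbitrary, (2.5) determines the trace of $p$, and hence $p$ itself, by uniqueness for the Dirichlet problem. The convergence just proved therefore holds for whole sequences. ∎

## 3. THE MAIN RESULTS

The control problem is to minimize

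$$(3.1)\qquad J(y,u)=\frac12\int_Q\ell\,(y-y_d)^2+\int_\Sigma g(\sigma,u)+\varphi(y(T))$$

over the pairs $(y,u)$ that satisfy (1.1). Here $\ell\in L^\infty(Q)$, $y_d\in L^2(Q)$, and $\varphi:L^2(\Omega)\to R$ is convex and continuous. The function $g:\Gamma\times R\to\,]-\infty,+\infty]$ is a proper convex normal integrand with

$$(3.2)\qquad g(\sigma,u)\ge\alpha_1(\sigma)u+\alpha_2(\sigma),\qquad \alpha_1\in L^2(\Gamma),\ \alpha_2\in L^1(\Gamma).$$

An optimal pair is a minimizer with finite cost. We fix one, $(y^*,u^*)$, and put $F=\ell(y^*-y_d)$.

**THEOREM 1.** *Let $\beta$ be nondecreasing and locally Lipschitz, with*

$$(3.3)\qquad \beta'(r)|r|\le C(|\beta(r)|+r^2+1)\quad\text{for a.e. } r\in R.$$

*Then there is $p\in X\subset L^2(0,T;V)\cap C([0,T];L^2(\Omega))$ with $\partial p/\partial\nu\in L^1(\Sigma)$ such that*

$$
\begin{aligned}
&(3.4)\qquad p_t-Ap=\ell(y^*-y_d)&&\text{in }Q,\\
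&(3.5)\qquad \partial p/\partial\nu+\partial\beta(y^*)\,p\ni0&&\text{a.e. on }\Sigma,\\
&(3.6)\qquad p(T)+\partial\varphi(y^*(T))\ni0,\\
&(3.7)\qquad p\in\partial g(\sigma,u^*)&&\text{a.e. on }\Sigma .
\end{aligned}
$$

Here $\partial\beta(r)$ is Clarke's generalized gradient: the interval between the lower and upper limits of $(\beta(s)-\beta(s'))/(s-s')$ as $s,s'\to r$. For a function or measure $\mu$, the relation $\partial p/\partial\nu=-\mu$ means that (2.3) holds with $\mu$ in place of $bp$ and $\xi=-p(T)$, for all $\psi\in C^1(\bar Q)$ with $\psi(0)=0$.

The Signorini problem corresponds to the graph

$$(3.8)\qquad w\in\beta(r)\iff r\ge0,\quad w\le0,\quad rw=0 .$$

**THEOREM 2.** *Let $\beta$ be given by (3.8) and let $y_0\ge0$. Then there is $p\in X$ satisfying (3.4), (3.6) and (3.7), such that $\partial p/\partial\nu$ is a bounded Radon measure on $\bar\Sigma$ and*

$$(3.9)\qquad p=0\quad\text{a.e. on }\{\partial y^*/\partial\nu-u^*-f>0\},$$

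$$(3.10)\qquad (\partial p/\partial\nu)_a=0\quad\text{a.e. on }\{y^*>0\}.$$

The subscript $a$ denotes the absolutely continuous part. Condition (3.9) is [1, (3.21)], with its signs made consistent with the state equation.

*Remark.* Both theorems in [1] also assert that $p_t\in L^2(0,T;V')$. This holds for $p_t$ as a distribution on $Q$: by (3.4), it is the restriction of the functional $\psi\mapsto\int_0^Ta(p,\psi)\,dt+\int_QF\psi$, which belongs to $L^2(0,T;V')$. The stronger reading $p\in W$ is not claimed here, because it is false in general for both theorems (Section 7). It does hold in Theorem 1 if $\beta$ is globally Lipschitz or $y^*$ is bounded on $\Sigma$ (Section 5).

## 4. THE FIXED POINT PROCESS

A continuous convex function is locally Lipschitz. So there are $\rho,M>0$ such that $\partial\varphi(v)$ is a nonempty subset of the ball $\{\|\xi\|_\Omega\le M\}$ whenever $\|v-y^*(T)\|_\Omega\le\rho$. By (2.4) we can fix $\varepsilon>0$ and $\lambda\ge1$, independent of $b$, such that for $|h|\le\varepsilon$ the function $z=z(b,h)$ satisfies

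$$(4.1)\qquad |z|\le1\ \text{ on }\Sigma,\qquad \|z(T)\|_\Omega\le\rho,\qquad \frac12\int_Q\ell z^2\le(\lambda-1)\|h\|_\Sigma^2 .$$

For $p\in L^2(\Sigma)$, define $h=H(p)$ pointwise as the minimizer of

$$s\mapsto g(\sigma,u^*+s)-ps+\lambda s^2/2\qquad\text{on }[-\varepsilon,\varepsilon].$$

Thus $H(p)$ is the truncation at $\pm\varepsilon$ of $(1+\lambda^{-1}\partial g(\sigma,\cdot))^{-1}(u^*+p/\lambda)-u^*$. It is measurable because $g$ is normal [11, Theorem 14.37], and $H$ is Lipschitz on $L^2(\Sigma)$. The formula shows that

$$(4.2)\qquad H(p)=0\iff p\in\partial g(\sigma,u^*)\ \text{ a.e.}$$

Comparison with $s=0$ gives, by strong convexity,

$$(4.3)\qquad g(\sigma,u^*+h)-g(\sigma,u^*)\le ph-\lambda h^2 .$$

Let $\gamma(r)=\gamma(\sigma,t,r)$ be measurable on $\Sigma$ and continuous in $r\in R$. Assume that for some $m\in L^2(\Sigma)$,

$$(4.4)\qquad \gamma(0)=0,\qquad 0\le\gamma(r)/r\le m\quad\text{for }0<|r|\le1 .$$

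Put $d^-(r)=d^+(r)=\gamma(r)/r$ for $r\neq0$, and let $d^-(0)$ and $d^+(0)$ be the lower and upper limits of this quotient at $0$. These functions are measurable. As functions of $r$, $d^-$ is lower and $d^+$ is upper semicontinuous.

**LEMMA 1.** *There exist $b$ with $0\le b\le m$ and $\xi$ with $\|\xi\|_\Omega\le M$ such that the functions*

$$(4.5)\qquad p=p(b,\xi),\qquad h=H(p),\qquad z=z(b,h)$$

*satisfy*

$$(4.6)\qquad d^-(z)\le b\le d^+(z)\ \text{ a.e. on }\Sigma,\qquad \xi\in\partial\varphi(y^*(T)+z(T)).$$

*Consequently $bz=\gamma(z)$ on $\Sigma$, and*

$$(4.7)\qquad J(y^*+z,u^*+h)\le J(y^*,u^*)-\|h\|_\Sigma^2 .$$

*Proof.* We use Kakutani's theorem in the form of Fan and Glicksberg [5]: a set-valued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself, with nonempty convex values and closed graph, has a fixed point.

The set $K=\{(b,\xi):0\le b\le m,\ \|\xi\|_\Omega\le M\}$ is convex, compact and metrizable in the weak topology of $L^2(\Sigma)\times L^2(\Omega)$. For $(b,\xi)\in K$, define $z$ by (4.5) and put

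$$\Phi(b,\xi)=\{b':d^-(z)\le b'\le d^+(z)\ \text{a.e.}\}\times\partial\varphi(y^*(T)+z(T)).$$

By (4.1) and (4.4), this is a nonempty convex subset of $K$.

Let $(b_n,\xi_n)\rightharpoonup(b,\xi)$, and let $(b_n',\xi_n')\in\Phi(b_n,\xi_n)$ converge weakly to $(b',\xi')$. Proposition 1 and the continuity of $H$ give in turn $p_n\to p$, $h_n\to h$ and $z_n\to z$ in $L^2(\Sigma)$, and $z_n(T)\to z(T)$ in $L^2(\Omega)$. Passing to the limit in the subgradient inequality, we get $\xi'\in\partial\varphi(y^*(T)+z(T))$. Along a subsequence $z_n\to z$ a.e. on $\Sigma$. For every measurable $S\subset\Sigma$, Fatou's lemma with majorant $m$ yields

$$\int_Sb'=\lim\int_Sb_n'\le\int_S\limsup d^+(z_n)\le\int_Sd^+(z).$$

Thus $b'\le d^+(z)$, and likewise $b'\ge d^-(z)$. So $\Phi$ has closed graph and hence a fixed point, which is (4.6).

Finally, expand the square in (3.1) and use (4.6) for $\varphi$ and (4.3) for $g$:

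$$J(y^*+z,u^*+h)-J(y^*,u^*)\le\Big[\int_QFz+(\xi,z(T))+\int_\Sigma ph\Big]+\frac12\int_Q\ell z^2-\lambda\|h\|_\Sigma^2 .$$

The bracket vanishes by (2.5), and (4.1) gives (4.7). ∎

## 5. PROOF OF THEOREM 1

Let $\omega(r)=1+|r|+|\beta(r)|$. We have $0\le\beta'\le c\,\omega$ a.e. for some constant $c$, by (3.3) where $|r|\ge1$ and by the Lipschitz property where $|r|\le1$. Hence $|(\log\omega)'|\le1+c$, so that $\omega(r+s)\le e^{1+c}\omega(r)$ for $|s|\le1$. It follows that

$$\gamma(r)=\beta(y^*+r)-\beta(y^*)$$

satisfies (4.4) with $m=ce^{1+c}\omega(y^*)$. This $m$ is in $L^2(\Sigma)$ because $y^*$ and $\beta(y^*)$ are.

Apply Lemma 1. Since $\beta(y^*+z)=\beta(y^*)+bz\in L^2(\Sigma)$, adding (2.2) to the equation for $y^*$ shows that $(y^*+z,u^*+h)$ satisfies (1.1). Optimality and (4.7) force $h=0$, and hence $z=0$.

Now (4.2) is (3.7). Equation (2.3) gives (3.4) and $\partial p/\partial\nu=-bp\in L^1(\Sigma)$. By (4.6), $-p(T)=\xi\in\partial\varphi(y^*(T))$ and $b\in[d^-(0),d^+(0)]\subset\partial\beta(y^*)$. These are (3.6) and (3.5). ∎

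*Remarks.* 1°. The proof places $b$ between the extreme Dini derivatives of $\beta$ at $y^*$. In particular $b=\beta'(y^*)$ a.e. where this derivative exists, even if Clarke's interval is larger there.

2°. Condition (3.3) was used only through $\beta'\le c\,\omega$. This weaker condition also admits $\beta(r)=e^r$.

3°. If $\beta$ is globally Lipschitz or $y^*$ is bounded on $\Sigma$, then $b$ is bounded, and $p\in W$ by (b).

## 6. PROOF OF THEOREM 2

Let $w^*=u^*+f-\partial y^*/\partial\nu$, so that $y^*\ge0$, $w^*\le0$ and $y^*w^*=0$ on $\Sigma$. We use the shifted penalty familiar from augmented Lagrangian methods [7]:

$$\gamma_n(r)=\min\big(0,\,w^*+n(y^*+r)\big)-w^* .$$

It satisfies (4.4) with $m=n$. Let $b_n,\xi_n,p_n,h_n,z_n$ be given by Lemma 1. Neither $M$ nor $H$ depends on $n$. The function $y_n=y^*+z_n$ solves (1.1) with control $u^*+h_n$ and with $\beta(y)$ replaced by $w_n=\min(0,w^*+ny_n)$. We pass to subsequences without comment.

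*The steps $h_n$ tend to zero.* Let $v_n=n\min(0,y_n)$, so that $w^*+v_n\le w_n\le v_n\le0$ on $\Sigma$. We make the usual penalty estimate (compare [1, (2.10)]). For $\kappa=2\|a_0\|_\infty$ we have $E(y_n,e^{-\kappa t}v_n)\ge0$, because $y_0\ge0$. Therefore

$$\int_\Sigma e^{-\kappa t}v_n^2\le\int_\Sigma e^{-\kappa t}w_nv_n\le\int_\Sigma e^{-\kappa t}(u^*+h_n+f)v_n .$$

So $v_n$ and $w_n$ are bounded in $L^2(\Sigma)$, and $y_n$ is bounded in $W$. Let $y,w,h$ be weak limits of $y_n,w_n,h_n$. By (a), $y_n\to y$ in $L^2(Q)$ and in $L^2(\Sigma)$. On $\Sigma$ we have $w\le0$. Also $y\ge0$, since $v_n/n\to0$, and $wy=0$, since $w_ny_n=w_n(w_n-w^*)/n\to0$ in $L^1(\Sigma)$. Thus $(y,u^*+h)$ satisfies (1.1).

The last two terms of (3.1) are convex and lower semicontinuous (for $g$, by (3.2) and Fatou's lemma), hence weakly lower semicontinuous. By (4.7),

$$J(y^*,u^*)\le J(y,u^*+h)\le J(y^*,u^*)-\limsup\|h_n\|_\Sigma^2 .$$

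Hence $h_n\to0$, and (2.1) gives

$$(6.1)\qquad \|z_n\|_X^2+\int_\Sigma b_nz_n^2\to0,\qquad \|p_n\|_X^2+\int_\Sigma b_np_n^2\le C .$$

We may assume that $\xi_n\rightharpoonup\xi$ and $p_n\rightharpoonup p$ in $X$, and that $p_n\to p$ and $z_n\to0$ in $L^2(\Sigma)$ and a.e. Then (3.4) and (3.6) hold. So does (3.7), because $H(p)=\lim h_n=0$.

*Proof of (3.9).* Where $w^*<0$ we have $y^*=0$ and $\gamma_n(r)=\min(|w^*|,nr)$. Hence $b_n\ge\min(n,|w^*|/|z_n|)\to\infty$ a.e. on this set. By (6.1) and Fatou's lemma, $p=0$ a.e. there.

*The boundary measure.* Put $\mu_n=b_np_n$. Let $P_n\in W$ solve $-P_t+AP=|F|$, $\partial P/\partial\nu+b_nP=0$, $P(T)=|\xi_n|$. By (b), $|p_n|\le P_n$ and $P_n$ is bounded in $X$. For $0\le\zeta\in W$, Green's formula gives

$$(6.2)\qquad \int_\Sigma|\mu_n|\zeta\le\int_\Sigma b_nP_n\zeta=\int_Q|F|\zeta+(|\xi_n|,\zeta(T))-(P_n(0),\zeta(0))-E(\zeta,P_n)\le C\|\zeta\|_W .$$

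The choice $\zeta=1$ bounds $\mu_n$ in $L^1(\Sigma)$. So we may assume that $\mu_n$ converges weak-star to a Radon measure $\mu$ on $\bar\Sigma$. By (2.3), $\partial p/\partial\nu=-\mu$.

*Proof of (3.10).* Where $y^*>0$, we have $b_n=0$ unless $z_n<-y^*$. Hence $y^*b_n\le|z_n|b_n$ on all of $\Sigma$, and (6.1) gives

$$(6.3)\qquad \int_\Sigma y^*|\mu_n|\le\Big(\int_\Sigma b_nz_n^2\Big)^{1/2}\Big(\int_\Sigma b_np_n^2\Big)^{1/2}\to0 .$$

Since $y^*$ need not be continuous, we approximate $y_0$ and $\partial y^*/\partial\nu$ in $L^2$ by smooth functions. Let $\psi_k$ solve $\psi_t+A\psi=0$ with these initial and Neumann data. Solutions with continuous initial value and bounded flux are continuous on $\bar Q$ [13, Theorem 5.5], so $\psi_k\in C(\bar Q)$. Let $\zeta_k$ solve the same equation with the absolute values of the two approximation errors as data. By (b), $|\psi_k-y^*|\le\zeta_k$ and $\|\zeta_k\|_W\to0$. From (6.2) and (6.3),

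$$\int_\Sigma|\psi_k\mu_a|\le\int_{\bar\Sigma}|\psi_k|\,d|\mu|\le\liminf_{n\to\infty}\int_\Sigma(y^*+\zeta_k)|\mu_n|\le C\|\zeta_k\|_W .$$

Letting $k\to\infty$ and using Fatou's lemma, we obtain $y^*\mu_a=0$ a.e. ∎

## 7. THE TIME DERIVATIVE OF THE ADJOINT STATE

This section is not needed for the preceding proofs. It justifies the Remark of Section 3.

**PROPOSITION 2.** *For each of Theorems 1 and 2 there are data satisfying all the hypotheses of [1], with $N=8$, for which no $p\in W$ satisfies the optimality system.*

*Proof.* Let $\Omega\subset R^8$ be the unit ball centered at $e=(0,\dots,0,1)$, so that $0\in\Gamma$. Take $A=-\Delta$, $\ell=0$ and $\varphi(v)=-(\eta,v)$ with $\eta\in L^2(\Omega)$. Let $g(\sigma,\cdot)$ be $0$ at $0$ and $+\infty$ elsewhere. Then $u^*=0$ and its state, which is unique by monotonicity, are optimal for every $\eta$.

For Theorem 2, take $y_0=0$ and $f=-1$. Then $y^*=0$, and (3.9) gives $p=0$ on $\Sigma$. Hence

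$$(7.1)\qquad p(T-s)=e^{-sL}\eta,$$

where $L$ is the self-adjoint operator of the form $B(q)=\|\nabla q\|_\Omega^2$ on $H_0^1(\Omega)$.

For Theorem 1, take $\beta(r)=r^3$ and

$$y_0(x)=\int_0^\infty|x+se|^{-6}s^4\,ds .$$

On $\{x_8\ge0\}\setminus\{0\}$ this function is smooth, positive, harmonic and homogeneous of degree $-1$. Thus $y_0\in V\cap L^4(\Omega)$, and both $\partial y_0/\partial\nu$ and $y_0^3$ lie in $L^2(\Gamma)$. Let $f$ be their sum. Then $y^*=y_0$, and (3.5) has the coefficient $b=3y_0^2\ge c|x|^{-2}$, with $c>0$.

If $p\in W$ solves the system, then for a.e. $t$ we have $(p_t,\psi)=a(p,\psi)+\int_\Gamma bp\psi$ for smooth $\psi$. By approximation this holds for all bounded $\psi\in V$. Testing with truncations of $p(t)$ gives $\int_\Sigma bp^2<\infty$. The identity then extends, by truncation, to all $\psi\in V$ with $\int_\Gamma b\psi^2<\infty$. So (7.1) holds again, now for the closed form $B(q)=\|\nabla q\|_\Omega^2+\int_\Gamma bq^2$.

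Suppose, in either case, that there is a solution $p\in W$ for every $\eta$. Fix $\psi\in V$ and put $q_s=e^{-sL}\psi$. Then

$$|(\eta,\psi-q_s)|=|(p(T)-p(T-s),\psi)|\le s^{1/2}\|p\|_W\|\psi\|_V .$$

The uniform boundedness principle gives $\|\psi-q_s\|_\Omega\le Cs^{1/2}$. Since $re^{-r}\le1-e^{-r}$ for $r\ge0$, the spectral theorem yields

$$-\frac{d}{ds}B(q_s)=2\|Lq_s\|_\Omega^2\le2s^{-2}\|\psi-q_s\|_\Omega^2\le C/s .$$

Integrating, and using the trace inequality in (a), we find for small $s$

$$(7.2)\qquad B(q_s)\le C\log(1/s),\qquad \|\psi-q_s\|_\Gamma^2\le Cs^{1/2}\log(1/s).$$

In the Signorini case $q_s=0$ on $\Gamma$, so (7.2) fails for $\psi=1$.

In the cubic case, (7.2) implies

$$\int_\Gamma\min(b,s^{-1/2})\,\psi^2\le2B(q_s)+2s^{-1/2}\|\psi-q_s\|_\Gamma^2\le C\log(1/s).$$

Take $\psi=|x|^{-11/4}$, which belongs to $V$. Since $\Gamma$ has dimension $7$, its part $\{|x|<s^{1/4}\}$ contributes at least a positive multiple of $s^{-1/2}s^{3/8}=s^{-1/8}$ to the left side. This is a contradiction as $s\to0$. ∎

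## REFERENCES

1. V. BARBU, Boundary control problems with nonlinear state equation, INCREST Preprint Series in Mathematics No. 23/1980, Bucharest. All references to [1], including the correction, concern this preprint.
2. A. S. BULDAEV and I.-Kh. D. KHISHEKTUEVA, The fixed point method for the problems of nonlinear systems optimization on the managing functions and parameters, Bull. Irkutsk State Univ. Ser. Math. 19 (2017), 89–104.
3. C. CHRISTOF, C. CLASON, C. MEYER and S. WALTHER, Optimal control of a non-smooth semilinear elliptic equation, arXiv:1705.00939.
4. M. J. EHRHARDT, E. S. RIIS, T. RINGHOLM and C.-B. SCHÖNLIEB, A geometric integration approach to smooth optimisation: foundations of the discrete gradient method, arXiv:1805.06444.
5. I. L. GLICKSBERG, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170–174.
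6. H. HALKIN, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974).
7. K. ITO and K. KUNISCH, "Lagrange Multiplier Approach to Variational Problems and Applications", SIAM, 2008.
8. J.-L. LIONS, "Quelques méthodes de résolution des problèmes aux limites non linéaires", Dunod, 1969.
9. J.-L. LIONS and E. MAGENES, "Non-Homogeneous Boundary Value Problems and Applications", vol. I, Springer, 1972.
10. O. V. MORZHIN, Nonlocal improvement of controlling functions and parameters in nonlinear dynamical systems, Autom. Remote Control 73 (2012), 1822–1837.
11. R. T. ROCKAFELLAR and R. J.-B. WETS, "Variational Analysis", Springer, 1998.
12. H. J. SUSSMANN, Generalized differentials, variational generators, and the maximum principle with state constraints, in "Nonlinear and Optimal Control Theory", Lecture Notes in Math. 1932, Springer, 2008.
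13. F. TRÖLTZSCH, "Optimal Control of Partial Differential Equations", Amer. Math. Soc., 2010.
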